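# Global Convergence of a Randomized Penalty Method for Square Polynomial Constraints with Non-Gaussian or Adversarially Perturbed Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least-squares shift makes the subproblems of an SQP method consistent, but it does not ensure that a feasible point is ever reached. We study this question for $n$ random homogeneous equations of a common fixed degree $p$ on the $n$-dimensional sphere. We give a randomized penalty method and an absolute constant $c$ such that, for large $n$, the method finds an approximate real zero with $n^c$ evaluations in the following cases. For every $p\ge2$ it solves a Gaussian (Kostlan) system with probability tending to one. For $p>4c$ it solves every perturbation of norm at most $n^{p/4-c}$ of such a system, outside a set of Gaussian measure $\exp(-n^{p/2-2c})$. For even $p$, both exponents are optimal up to an additive constant. For $p\ge 2c$ it also succeeds, with probability tending to one, when the Gaussian variables are replaced by independent centered variables of variance one and third absolute moment at most $n^{p/2-c}$. This covers random signs and very sparse systems.

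*Key words and phrases:* Nonlinear equality constraints, penalty method, least squares, Smale's 17th problem, semirandom models.

*Mathematics Subject Classification.* 90C30, 65H10, 68Q25, 60B20.

## 1. Introduction

We consider the feasibility problem
$$F(x)=0,\qquad x\in\mathbb S=\{x\in\mathbb R^{n+1}:|x|=1\},\tag{1.1}$$
where
$$F_a(x)=\sum_{|\nu|=p}\xi_{a\nu}\sqrt{p!/\nu!}\;x^\nu,\qquad a=1,\dots,n.$$
These systems form a Euclidean space $\mathcal H$ with the Bombieri norm $\|F\|_B^2=\sum\xi_{a\nu}^2$. We write $G$ for a standard Gaussian element of $\mathcal H$, so that $\mathbb E\,G(x)G(y)^T=\langle x,y\rangle^pI$.

Following Burke and Han [4], Wan [18] keeps the SQP subproblem consistent by first solving
$$\min_d\ |F'(x)d+F(x)|^2,\tag{1.2}$$
and penalizes the equations by $\rho|F(x)|^2$ in the merit function. His theorem assumes that the penalty parameters settle. It yields a feasible limit only if the residual of (1.2) vanishes there. Some such proviso is unavoidable, since line-search Newton methods can stall at singular points [5] and feasibility is NP-hard. It is natural to ask for which broad classes of constraints feasibility can nevertheless be guaranteed.

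For $F=G$ this is the real version of Smale's 17th problem [13]. The complex version was solved by Beltrán and Pardo [3] and by Lairez [8]. Over the reals, Montanari and Subag [11] solve $n-O(\sqrt{n\log n})$ Gaussian equations in polynomial time. For large $n$, they solve $n$ equations when the largest degree is at least $(n+1)^2$; see also the survey [16]. A real zero is known to exist with probability $1-O(n^{-1/2})$ [15].

In this paper we treat $n$ equations of a common fixed degree, and we go beyond the Gaussian model. Theorem 3.6 provides an absolute constant $c$ with the following properties.

- For every $p\ge2$, the system $G$ is solved with $n^c$ evaluations, with probability $1-o(1)$.
- For $p>4c$, an adversary who sees $G$ may add any $\Delta$ with $\|\Delta\|_B\le n^{p/4-c}$. The exceptional set of systems $G$ has measure at most $\exp(-n^{p/2-2c})$. For even $p$, a perturbation of norm $O(n^{p/4+1/2})$ can remove all zeros.
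- For $p\ge2c$, the $\xi_{a\nu}$ may be any independent centered variables of variance one and third absolute moment at most $n^{p/2-c}$. The success probability is again $1-o(1)$.

The method raises the penalty on $|F|^2$ slowly and explores by a random line search. We never show that this search mixes. Instead, we use regularized solutions of (1.2) as test vector fields to show that a run has polynomially bounded likelihood ratio to a process with a planted zero.

Several ingredients come from elsewhere. Planting is used in [1] and [3], and the Brownian interpolation is in the spirit of stochastic localization [7]. Analyzing a chain through local stationarity follows [9], and our proof of local stationarity uses the decomposition of [10]. Lemma 3.3 adapts the method of characteristics for resolvents [14]. We also use Barker's acceptance rule [2] and Lindeberg's replacement argument as in [6].

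## 2. Algorithm and its Validity

The degree $p\ge2$ is fixed and $n$ is large. Constants $C$ and implied constants may depend on $p$, while the exponents $c,c_1,c_2,\dots$ are absolute. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. The model of computation is real arithmetic with square roots, exponentials, and uniform and Gaussian sampling.

Put $\delta=n^{-60}$ and $t_k=k\delta$, and define $k_*$ by $t_{k_*}=1-n^{-28}$. Put $\alpha=n^{-c_1}$ and $L=n^{c_2}$, where the positive integers $c_1,c_2$ are chosen in Lemma 2.3.

**Step 0. (Initialization)** Draw a standard Brownian bridge $(B_t)_{0\le t\le1}$ in $\mathcal H$, and put
$$F_t=tF+B_t,\qquad U_k(x)=\frac{|F_{t_k}(x)|^2}{2(1-t_k)}.$$
Draw $x^0$ uniformly from $\mathbb S$ and set $k:=0$.

**Step 1. (Random line search)** Set $y_0=x^k$. For $j=0,\dots,L-1$, draw a uniform unit vector $v\perp y_j$ and put $y'=(y_j+\alpha v)/|y_j+\alpha v|$. Set $y_{j+1}=y'$ with probability $(1+e^{U_k(y')-U_k(y_j)})^{-1}$, and $y_{j+1}=y_j$ otherwise.

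**Step 2. (Penalty update)** Set $x^{k+1}=y_j$, choosing $j\in\{1,\dots,L\}$ with probability proportional to $e^{U_k(y_j)-U_{k+1}(y_j)}$. Set $k:=k+1$. If $k<k_*$, go to Step 1.

**Step 3. (Termination check)** Return $x=x^{k_*}$ if
$$|F(x)|\le n^{-12},\quad\sigma_{\min}(F'(x)|_{x^\perp})\ge n^{-2},\quad|F^{(j)}(x)|\le n^{j+3}\ \ (2\le j\le p).\tag{2.1}$$
Otherwise start an independent run at Step 0. Give up after $n^4$ runs.

The bridge need not be stored. Its values at the points visited can be sampled by Gaussian conditioning from the covariance $(\min(t,t')-tt')\langle x,x'\rangle^pI$. Thus the algorithm uses at most $n^c$ evaluations of $F$. Its total cost is $O(n^c)$ times the number of nonzero coefficients.

We call $x$ an *approximate zero* if the iteration $z_0=x$, $z_{i+1}=z_i+d_i$, where $d_i$ solves (1.2) at $z_i$ over $d\perp x$, converges to a zero $z\ne0$ with $|z_i-z|\le2^{-2^i}$.

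**Lemma 2.1.** *Every point satisfying (2.1) is an approximate zero.*

*Proof.* For $|v|\le1/(2n)$, Taylor's formula gives $\|F''(x+v)\|\le2n^5$. The inverse Jacobian at $x$ has norm at most $n^2$, and the first step has length at most $n^{-10}$. The product of these three bounds is $2n^{-3}$, so Kantorovich's theorem applies on the hyperplane $x+x^\perp$. □

From now until Theorem 3.6 we study one run with input $G$, and denote its law by $\mathbb P$. Then $G_t=tG+B_t$ is a standard Brownian motion in $\mathcal H$. We use the standard bound
$$\mathbb P\big(\sup\nolimits_{\mathbb S}|G|>C\sqrt n+u\big)\le e^{-u^2/2}.\tag{2.2}$$
By polarization, all derivatives of a system $F$ on $\mathbb S$ are bounded in operator norm by $C\sup_{\mathbb S}|F|$. The uniform probability measure on $\mathbb S$ is written $dx$.

Define
$$w_k(x)=(1-t_k)^{-n/2}e^{-U_k(x)},\qquad\ell_k=\frac1L\sum_{j=1}^L\frac{w_{k+1}(y_j)}{w_k(y_j)},\qquad\Lambda_k=\prod_{i<k}\ell_i.$$
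Let $\mathcal F_k$ be the history up to the end of Step 1 at stage $k$, including $G_t$ for $t\le t_k$. For $1\le k<k_*$ put
$$\beta=\frac{t_k}{1-t_k},\qquad h=\frac{G_{t_k}}{\sqrt{t_k}},\qquad\pi=\frac1L\sum_{j=1}^L\delta_{y_j},\qquad M_k=\sqrt\beta\sup_{\|\varphi\|_B\le1}\int h\cdot\varphi\,d\pi,$$
and put $M_0=0$. Note that $U_k=\beta|h|^2/2$.

**Lemma 2.2.** *The process $\Lambda_k$ is a martingale. Put $\Lambda=\Lambda_{k_*}$ and $\mathbb Q=\Lambda\mathbb P$.*

1. *If $y$ is $x^k$ or any $y_j$ of stage $k$, then for $f\ge0$,*
$$\mathbb E[\Lambda_kf(G_{t_k},G,y)]=\mathbb E\int w_k(x)f(G_{t_k},G,x)\,dx.$$
2. *We have $\mathbb E[\ell_k^2\mid\mathcal F_k]\le1+\frac{\delta}{1-t_k}M_k^2+\zeta_k$, where $\zeta_k\ge0$ and $\sum_k\mathbb E_{\mathbb Q}\zeta_k=O(1)$.*

*Proof.* Put $u=1-t_k$, $\epsilon=\delta/u$ and $\mu=-\sqrt\delta\,G_{t_k}(y)/u$. Let $g=(G_{t_{k+1}}-G_{t_k})/\sqrt\delta$. The ratio $w_{k+1}(y)/w_k(y)$ is the density of $N(\mu,(1-\epsilon)I)$ with respect to $N(0,I)$, evaluated at $g(y)$. Hence $\mathbb E[\ell_k\mid\mathcal F_k]=1$.

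The first assertion follows by induction. Step 1 is reversible with respect to $w_k\,dx$. The selection probability in Step 2, multiplied by $\ell_k$, equals $w_{k+1}(y_j)/(Lw_k(y_j))$. Later increments of $G_t$ are independent of the past.

For the second assertion, write the ratio as $1+\mu\cdot g(y)+\varrho(y)$, where $\varrho(y)$ is orthogonal to all affine functions of $g$. The $\pi$-average of the linear terms has conditional variance $\epsilon M_k^2$. Moreover,
$$\mathbb E[\varrho(y)^2\mid\mathcal F_k]=(1-\epsilon^2)^{-n/2}e^{|\mu|^2/(1+\epsilon)}-1-|\mu|^2.$$
Let $\zeta_k$ be the $\pi$-average of this quantity. Under $\mathbb Q$, the first assertion shows that $|\mu|^2$ has the law of $\epsilon t_k\chi_n^2$. Therefore $\mathbb E_{\mathbb Q}\zeta_k=O(n^2\epsilon^2)=O(n^{-62})$. □

From here on we multiply the metric of $\mathbb S$ by $p$. For a vector field $V$, put $\operatorname{div}_\beta V=\operatorname{div}V-\langle\nabla U_k,V\rangle$. The next lemma says that $\pi$ permits integration by parts.

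**Lemma 2.3.** *Let $V$ be a Hilbert-space-valued vector field determined by $h$. Suppose that $V$ and its first two derivatives are bounded by $C(n+\sup_{\mathbb S}|h|)^{c_3}$. If $c_1$ and then $c_2$ are large enough in terms of $c_3$, then*
$$\Big\|\int\operatorname{div}_\beta V\,d\pi\Big\|_{L^2(\mathbb Q)}=O(n^{-40}).$$

*Proof.* Let $a\asymp\alpha$ be the geodesic length of a step. If $y'$ is reached from $y$ with initial and final unit velocities $v$ and $v'$, put
$$A(y,y')=\langle V(y),v\rangle+\langle V(y'),v'\rangle.$$
Also put $A(y,y)=0$. This function is antisymmetric. We have
$$A=2\langle V,v\rangle+a\langle\nabla_vV,v\rangle+O(a^2),$$
and the acceptance probability is $\frac12-\frac a4\langle\nabla U_k,v\rangle+O(a^2)$. Hence
$$\bar A(y):=\mathbb E[A(y_j,y_{j+1})\mid y_j=y,\,h]=\frac a{2n}\operatorname{div}_\beta V(y)+O(a^2).$$
The constants in these expansions are at most a fixed power of $n+\sup|h|$.

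Given $h$, the chain is stationary and reversible under $\mathbb Q$. By antisymmetry, $-\sum_j(\bar A(y_j)+\bar A(y_{j+1}))$ is the sum of the forward martingale $\sum_j(A(y_j,y_{j+1})-\bar A(y_j))$ and the corresponding backward martingale. Its $L^2$ norm is therefore $O(\sqrt L\sup|V|)$.

Under $\mathbb Q$, $h$ has the law of $G-(1-(1+\beta)^{-1/2})G(y)\langle y,\cdot\rangle^p$ with $y$ uniform and independent of $G$. So (2.2) controls the moments of $\sup|h|$. The norm in the statement is thus $O\big(n^{c_4}(\alpha+1/(\alpha\sqrt L))\big)$, with $c_4$ depending only on $c_3$. □

Every field used below is linear or quadratic in a system $\varphi$, and so is a single field with values in $\mathcal H$ or $\mathcal H\otimes\mathcal H$. It involves at most two derivatives of $h$, at most one derivative of $\varphi$, and resolvents with parameter $\eta\ge n^{-6}$. One absolute $c_3$ therefore serves for all of them, and this fixes $c_1$ and $c_2$.

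**Lemma 2.4.** *For $k\le k_*$ and $0\le d\le p$,*
$$\mathbb E\iint\langle x,x'\rangle^{2d}w_k(x)w_k(x')\,dx\,dx'=O(n^{-d}).$$
*For $d=0$ the left side is $1+O(1/n)$.*

*Proof.* With $q=\langle x,x'\rangle$, a Gaussian integral gives $\mathbb E\,w_k(x)w_k(x')=(1-t_k^2q^{2p})^{-n/2}$. The density of $q$ is $\sqrt{n/2\pi}\,(1+O(1/n))(1-q^2)^{(n-2)/2}$. Since $p\ge2$,
$$\frac{(1-q^2)^{(n-2)/2}}{(1-t_k^2q^{2p})^{n/2}}\le\frac{(1+q^2)^{-(n-2)/2}}{1-t_k^2q^4}.$$
The range $|q|>1/2$ contributes an exponentially small amount, because $1-t_k\ge n^{-28}$. Laplace's method on the remaining range gives the upper bounds. For $d=0$ the lower bound $1$ is Jensen's inequality. □

## 3. Global Convergence

The main task is to bound $M_k$. In Lemmas 3.1–3.4 we fix a stage $k\ge1$ and use the following conventions.

**(C₁)** Expectations are taken under $\mathbb Q$. Functions on $\mathbb S$ are evaluated at a point $y_j$, and $\varphi$ denotes any system with $\|\varphi\|_B\le1$.

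**(C₂)** The letter $X$ denotes a nonnegative random variable, not depending on $\varphi$, whose moments are bounded in terms of $p$ and their order. We write $a\lesssim b$ for $a\le Xb$. The letter $e$ denotes an error which is bounded, uniformly in $\varphi$, by a variable of $L^2$ norm $O(n^{-40})$.

Let $\varphi_j$ be the restriction of $\varphi^{(j)}(x)$ to the tangent space, written in an orthonormal frame $(e_i)$ of the rescaled metric. Then $|\varphi(x)|\le1$, $|\varphi_1|\le1$ and $|\varphi_2|\le\sqrt2$. For $h$ we write $J,H,T$ in place of $h_1,h_2,h_3$, and we put $\gamma=1-1/p$.

By Lemma 2.2 and differentiation of the covariance, $h,J,H,T$ are independent centered Gaussian arrays:

- $h\sim N(0,I/(1+\beta))$, and $J$ is a standard $n\times n$ matrix;
- $H_{a,ij}=\sqrt{\gamma/2}\,(\Gamma_{aij}+\Gamma_{aji})$ with $\Gamma$ standard;
- the $T_a$ are independent, and $\operatorname{Var}\langle T_a,A\rangle\le6|A|^2$.

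Along a geodesic with unit velocity $v$, Euler's identity gives
$$\dot h=Jv,\qquad\dot J=H_v-hv^T,\qquad\ddot J=T_{vv}-\gamma J-(1+\gamma)Jvv^T,\tag{3.1}$$
where $H_v=H[v,\cdot]$. The same formulas hold for the derivatives of $\varphi$.

For $\eta>0$ define
$$R=(JJ^T+\eta^2)^{-1},\quad W=J^TR,\quad P=\eta^2R,\quad\Pi=I-WJ,\quad\tau=\operatorname{tr}P=\operatorname{tr}\Pi.$$
Thus $-Wh$ is the regularized solution of (1.2), and $Ph$ is its residual. Note that $|\Pi|^2\le\tau$ and $|W|^2\le\tau/\eta^2$.

Let $K=K(\eta)$ be the positive root of $K^2+\eta^2K=n\eta^2$. Then $K/\eta$ is decreasing and at most $\sqrt n$, and $K\asymp\eta\sqrt n$ for $\eta\le\sqrt n$. Put $\bar K=\max(K,1)$ and $s=0.51$.

**Lemma 3.1.** *We have $|\tau-K|\lesssim1$ and $\operatorname{tr}P^s\lesssim\bar K$. If $\rho=\eta\sqrt n\le1$, then $\mathbb E\tau=O(\rho^{1/2})$.*

*Proof.* As a function of $J$, the field $RJ$ has divergence $\tau^2/\eta^2-\operatorname{tr}(JJ^TR^2)$. Also $\langle J,RJ\rangle=n-\tau$, and the gradient of $\tau$ is $-2\eta^2R^2J$. Gaussian integration by parts gives
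$$\mathbb E[f(\tau)(\tau-K)(\tau+K+\eta^2)]=\mathbb E[f(\tau)\operatorname{tr}P(I-P)]+2\mathbb E[f'(\tau)\operatorname{tr}P^2(I-P)].$$
Both traces lie in $[0,\tau]$. Taking $f=(\tau-K)^{2q-1}/(\tau+K+\eta^2)$ yields
$$\mathbb E(\tau-K)^{2q}\le\mathbb E|\tau-K|^{2q-1}+4q\,\mathbb E(\tau-K)^{2q-2},$$
and the first claim follows by Hölder's inequality.

For $0<u<1$, comparison of eigenvalues gives
$$P_\eta^u\preceq C\int_\eta^\infty(\eta/\eta')^{2u}P_{\eta'}\,\frac{d\eta'}{\eta'}.\tag{3.2}$$
Since $K(\eta')\le K\eta'/\eta$ and $2s>1$, this proves the second claim for $K\ge1$. Monotonicity in $\eta$ covers $K<1$.

Finally, $\tau(\eta)\le\tau(n^{-1/2})\min\{1,\rho^2+\eta^2/\sigma_{\min}(J)^2\}$. Apply the Cauchy–Schwarz inequality and the bound
$$\Pr(\sigma_{\min}(J)\le u/\sqrt n)\le2.35\,u\tag{3.3}$$
from [12]. □

Put $D=P^{s/2}$ and $O=P^{(1-s)/2}$, so that $|D|\lesssim\sqrt{\bar K}$. Write $H_i=H_{e_i}$, and define
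$$H[\Pi]=\sum_iH_i\Pi e_i,\qquad H^*[W]=\sum_iH_i^TW^Te_i.$$

Let $\eta_0$ be the unique solution of $\beta\eta^2=K+\sqrt{\beta K}$, and put $r=K(\eta_0)$. A subscript $0$ refers to $\eta=\eta_0$. Since $\eta_0^2=r^2/(n-r)$, we have $r\ge n/(1+\beta)$, and $r$ is bounded below when $\beta\le n^2$. This choice of $\eta_0$ makes the penalty force nearly cancel the curvature of the sphere in (3.5) below.

**Lemma 3.2.** *For $\eta\ge n^{-6}$,*
$$\beta\int h\cdot\varphi\,d\pi=\int\big[(\beta\eta^2-K)h^TR\varphi+Z\cdot\varphi+\operatorname{tr}(W\varphi_1)\big]d\pi+e,\tag{3.4}$$
*where $Z$ does not depend on $\varphi$ and $|O^{-1}Z|\lesssim\bar K/\eta^2$. If $\beta\le n^2$, then*
$$b:=\operatorname{div}_\beta\Pi_0=-\Pi_0H^*[W_0]-W_0H[\Pi_0]+(\Pi_0+\tau_0-\beta\eta_0^2)W_0h\tag{3.5}$$
*satisfies $|b|\lesssim\sqrt n$.*

*Proof.* Differentiation gives
$$\dot W=\Pi\dot J^TR-W\dot JW,\qquad\dot\Pi=-\Pi\dot J^TW^T-W\dot J\Pi.$$
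We also have $JW=I-P$, $\Pi J^T=\eta^2W$ and $\nabla U_k=\beta J^Th$. Substituting (3.1) gives (3.5). Lemma 2.3 applied to $V=W\varphi$ gives (3.4) with
$$Z=RH[\Pi]-W^TH^*[W]+W^TWh+(K-\tau)Rh.$$

Given $J$, the vectors $H[\Pi]$ and $H^*[W]$ are Gaussian, with covariances at most $2|\Pi|^2I$ and $2|W|^2I$. Moreover $|O^{-1}R|\le|D|/\eta^2$ and $|O^{-1}W^T|\le|D|/\eta$. This proves the bound on $Z$.

In the same way, the first two terms of (3.5) are $\lesssim r/\eta_0$. The last term is $\lesssim(1+\sqrt{\beta r})\sqrt{r/(1+\beta)}/\eta_0\lesssim r/\eta_0$. Finally, $r/\eta_0\le\sqrt n$. □

The difficult range of the penalty parameter is
$$n^{0.3}<\beta\le n^2/C_1,\tag{3.6}$$
where $C_1$ is a large constant. In this range the equation for $\eta_0$ gives $r\le2n^{0.7}$ and $\beta\asymp n/r+n^2/r^3$. With $\omega=\min(r,n/r)$, it follows that
$$n^2/\beta\asymp r^2\omega,\qquad1/\beta=O(r/n),\qquad r=O(\omega^{7/3}),\qquad r^{3/2}/n=O(\omega^{1/6}).\tag{3.7}$$
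In particular $\omega$ is large when $C_1$ is large. Put $\eta_1=\omega^{0.985}\eta_0$, so that $\eta_1\le\sqrt n$.

The next lemma expresses that motion along the small right singular vectors of $J$ mixes its left singular vectors.

**Lemma 3.3.** *Assume (3.6) and $\eta_0\le\eta\le\eta_1$. Put $\chi=\sqrt K/r+K/n$. Then*
$$\Big|\int\varphi^T\partial_\eta(\eta R)\varphi\,d\pi\Big|\le\frac\chi{\eta^2}\int X\big(|O\varphi|+\sqrt{K/n}\big)|O\varphi|\,d\pi+e,\tag{3.8}$$
$$\Big|\int\varphi^T\partial_\eta(\eta R)h\,d\pi\Big|\le\frac\chi{\eta^2}\sqrt{\frac K\beta}\int X\big(|O\varphi|+\sqrt{K/n}\big)d\pi+e.\tag{3.9}$$

*Proof.* Choose bases in which $J$ is diagonal, and let $c_i$ be the eigenvalues of $\Pi_0$. Then $\sum c_i^2\le\sum c_i=\tau_0\lesssim r$.

For an $n\times n$ matrix $A$, write $\widehat A=\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$. Put $\mathcal G=(\widehat J-\mathrm i\eta)^{-1}$. Its diagonal blocks are $\mathrm iP/\eta$ and $\mathrm i\Pi/\eta$, and $\partial_\eta\mathcal G=\mathrm i\mathcal G^2$.

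Regard $h$ and $\varphi$ as vectors in the first block and $e_i$ as a vector in the second. Extend $D$ and $O$ to the second block by using $\Pi$ in place of $P$. Then $\eta\mathcal G=OUD$, where $U$ is unitary and the three factors commute. By (3.1), the derivative of $\widehat J$ along $e_i$ is
$$N_i=\widehat H_i-S_i,\qquad S_i=he_i^T+e_ih^T.$$
Write $\ddot J_i$ for the second derivative of $J$ along $e_i$.

Put $\lambda=2\gamma rK/\eta\asymp r\sqrt n$. Differentiating the resolvent twice gives
$$\operatorname{div}_\beta(\Pi_0\nabla\mathcal G)=\lambda\,\partial_\eta\mathcal G+\mathcal G\mathcal E\mathcal G,$$
where
$$\mathcal E=2\sum_ic_iN_i\mathcal GN_i-\mathrm i\lambda I-\sum_ic_i\widehat{\ddot J_i}-\sum_ib_iN_i.$$
For $f\in\{\varphi,h\}$, apply Lemma 2.3 to the field $\sum_ic_i\big(\varphi^T\nabla_i(\eta R)f\big)e_i$. Up to the error $e$, the quantity $\lambda\int\varphi^T\partial_\eta(\eta R)f\,d\pi$ is then the integral of
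$$-\operatorname{Im}\Big[\varphi^T\mathcal G\mathcal E\mathcal Gf-\sum_ic_i(\nabla_i\varphi)^T\mathcal GN_i\mathcal Gf-\sum_ic_i\varphi^T\mathcal GN_i\mathcal G\nabla_if\Big].\tag{3.10}$$

Let $Y$ be either the matrix $D$ or the column $\sqrt{\beta/K}\,\eta\mathcal Gh$. In both cases $Y$ depends only on $h$ and $J$, and
$$\|Y\|\lesssim1,\qquad|Y|\lesssim\sqrt K,\qquad\|D\widehat JY\|\lesssim\eta,\qquad|h^TY|\lesssim\sqrt{K/\beta}.$$
We also have $|Dh|\lesssim\sqrt{K/\beta}$ and $\eta|\mathcal Gh|\lesssim\sqrt{K/\beta}$.

Write $[B_i]$ for the matrix obtained by stacking $B_1,\dots,B_n$ vertically. We claim that
$$\|D\mathcal EY\|\lesssim\sqrt{nK}+rK/\sqrt n\asymp\lambda\chi,\tag{3.11}$$
$$\|[\sqrt{c_i}\,DN_iY]\|\lesssim\sqrt{rK},\tag{3.12}$$
$$\Big|\sum_ic_iDN_i\,\eta\mathcal G\nabla_ih\Big|\lesssim\lambda\chi\sqrt{K/\beta}.\tag{3.13}$$
Insert $\eta\mathcal G=OUD$ in (3.10), and use $\sum_ic_i|\nabla_i\varphi|^2\le1$ and $\sqrt{rK}/\lambda=O(\chi\sqrt{K/n})$. The three claims then give (3.8) and (3.9).

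To prove the claims, condition on $h$ and $J$. Chevet's inequality and Gaussian concentration [17] give $\|A\Gamma B\|\lesssim|A|\|B\|+\|A\||B|$ for a standard Gaussian matrix $\Gamma$ and fixed $A,B$. Apply this to flattenings of the array defining $H$. For fixed matrices we obtain
$$\Big\|\sum_iA\widehat H_iB_i\Big\|\lesssim|A|\,\|[B_i]\|+\|A\|\,|[B_i]|.\tag{3.14}$$
By transposition, for scalars $|a_i|\le1$,
$$\|[a_iA\widehat H_iY]\|\lesssim\|A\||Y|+|a||A|\|Y\|.\tag{3.15}$$
A variance computation also gives $|[a_iA\widehat H_iY]|\lesssim|a||A||Y|$.

We also use decoupling. The moments of a centered quadratic expression in $H$ are bounded, up to constants, by those obtained when one factor $H$ is replaced by an independent copy.

*(a) The term $\sum_ic_i\widehat H_i\mathcal G\widehat H_i$.* Its conditional mean has diagonal blocks
$$\frac{\mathrm i\gamma}\eta(\tau_0\tau+\operatorname{tr}\Pi_0\Pi)I\qquad\text{and}\qquad\frac{\mathrm i\gamma\tau}\eta(\tau_0I+\Pi_0).$$
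Its off-diagonal blocks have norm at most $2\tau_0/\eta$. By Lemma 3.1, twice the mean differs from $\mathrm i\lambda I$ by $\lesssim K/\eta\le\sqrt n$.

For the centered part, decouple and put $B_i=c_i\mathcal G\widehat H_i'Y$. Since $|\mathcal G|\lesssim\sqrt K/\eta$, we have $\|[B_i]\|\lesssim\sqrt{rK}/\eta$ by (3.15), and $|[B_i]|\lesssim\sqrt r\,K/\eta$. By (3.14), its contribution to (3.11) is $\lesssim\sqrt r\,K/\eta\le\sqrt{nK}$.

*(b) The terms containing one $S_i$ and one $\widehat H_i$.* We have $|[c_i\mathcal GS_iY]|\lesssim\sqrt{rK/\beta}/\eta$, and likewise with $D$ in place of $Y$. So (3.14) and its transpose give the bound in (a).

*(c) The term $\sum_ic_iS_i\mathcal GS_i$.* Each of the four rank-one terms of $DS_i\mathcal GS_iY$ has norm $\lesssim K/(\beta\eta)$. The total is $\lesssim r\sqrt n/\beta\lesssim rK/\sqrt n$, by (3.7).

*(d) The second derivatives.* By (3.1),
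$$\sum_ic_i\ddot J_i=T[\Pi_0]-\gamma\tau_0J-(1+\gamma)J\Pi_0.$$
The rows of $T[\Pi_0]$ are independent, with covariance at most $6\tau_0I$. By Chevet's inequality, it contributes $\lesssim\sqrt{rK}$. The other two terms contribute $\lesssim r\eta\asymp rK/\sqrt n$.

*(e) The drift $\sum_ib_iN_i$.* The part containing the $S_i$ contributes $\lesssim|b|\sqrt{K/\beta}$. The last term of (3.5) does not depend on $H$, so by (3.14) it contributes $\lesssim\sqrt{nK}$.

The first two terms of (3.5) give a quadratic expression in $H$. Its centered part contributes $\lesssim\sqrt{nK}$, by decoupling and (3.14). Its mean is $\widehat A$, where $A$ is diagonal with entries $-\gamma(\tau_0+3c_a)(W_0)_{aa}$. These entries are $\lesssim r/\eta_0\le\sqrt n$. This proves (3.11).

Estimate (3.12) follows from (3.15) and $\|DS_iY\|\lesssim\sqrt{K/\beta}$.

For (3.13), note that $\nabla_ih=\widehat Je_i$, so $|\eta\mathcal G\nabla_ih|\le\eta$. By (3.14), the part containing the $\widehat H_i$ is $\lesssim\eta\sqrt{rK}$. This is $O(\sqrt{nK}\sqrt{K/\beta})$, because $rK\beta=O(n^2)$ by (3.7). The part containing the $S_i$ is at most
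$$\eta\tau_0|Dh|+\eta^2|Wh|\lesssim r\eta\sqrt{K/\beta}.$$
Both bounds are of the required size. □

**Lemma 3.4.** *If $\beta\le n^{0.3}$, then $\mathbb E(M_k^2-3)_+=O(n^{-0.1})$. Otherwise,*
$$\mathbb EM_k^2=O\big(\min(\beta/n^2,\,n^2/\beta)^{0.01}\big).$$

*Proof. Case 1: $\beta\le n^{0.3}$.* Put $\theta=\sup_\varphi\int|\varphi|^2d\pi$. The field $\Pi_0\varphi_1^T\varphi$ has weighted divergence
$$|\varphi_1\Pi_0^{1/2}|^2+\varphi\cdot\big(\varphi_2[\Pi_0]-\tau_0\varphi+\varphi_1b\big).$$
Lemmas 2.3, 3.1 and 3.2 give
$$r\int|\varphi|^2d\pi\le1+e+\sqrt n\int X|\varphi|\,d\pi.$$
Hence $\theta\le 2(1+e)/r+(n/r^2)\int X^2d\pi$.

Use (3.4) at $\eta=\eta_0$. There $|(\beta\eta_0^2-r)R_0h|+|Z|\lesssim r/\eta_0^2\le\beta$, and $|W_0|^2/\beta\le\tau_0/r$. Therefore
$$M_k^2\le3\beta\theta\int X^2d\pi+3\int\frac{\tau_0}r\,d\pi+\frac{3e^2}\beta.$$
The claim follows from $r\ge n/(1+\beta)$, $\beta\ge n^{-60}$ and Lemma 3.1.

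*Case 2: $\beta>n^2/C_1$.* Take $\eta=\rho/\sqrt n$ with $\rho=\min\{1,(n^2/\beta)^{1/5}\}$. By (3.4),
$$M_k\le\int\Big(\sqrt\beta\,|Ph|+\frac X{\eta^2\sqrt\beta}\Big)d\pi+e.$$
Since $\mathbb E\beta|Ph|^2\le\mathbb E\tau$, Lemma 3.1 gives $\mathbb EM_k^2=O\big(\rho^{1/2}+n^2/(\beta\rho^4)\big)$. This is the required bound.

*Case 3: the range (3.6).* We first show that no $\varphi$ can concentrate on the small singular vectors. Put
$$a_\varphi(\eta)=\int\varphi^T\eta R\varphi\,d\pi,\qquad A=1+\eta_1\sup_\varphi\sup_{\eta_0\le\eta\le\eta_1}a_\varphi(\eta).$$
Then $\int\varphi^TP_{\eta'}\varphi\,d\pi$ is at most $A\eta'/\eta_1$ for $\eta_0\le\eta'\le\eta_1$, and at most $1$ for every $\eta'$. By (3.2) with $u=1-s$,
$$\int|O\varphi|^2d\pi+\frac Kn\le CA(\eta/\eta_1)^{0.98}\qquad(\eta_0\le\eta\le\eta_1).\tag{3.16}$$

Since $r\omega=\min(r^2,n)$, we have
$$\chi=O\big(\sqrt{K/(r\omega)}\big)=O\big(\omega^{-0.0075}(\eta/\eta_1)^{1/2}\big).$$
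In (3.8), split according to whether $X\le\omega^{0.005}$. The variable $X\mathbf 1\{X>\omega^{0.005}\}$ has $L^2$ norm $O(\omega^{-1})$. Integrate (3.8) from $\eta$ to $\eta_1$, using (3.16) and $\eta_1a_\varphi(\eta_1)\le1$. This gives
$$A\le2+C\omega^{-0.0025}A\int_0^1u^{0.48}\frac{du}u+A',\qquad\mathbb EA'^2=O(1).$$
If $C_1$ is large enough, the middle term can be absorbed. Thus $\mathbb EA^2=O(1)$.

Now fix $\eta=\omega^{1/8}\eta_0$, so that $K\asymp r\omega^{1/8}$. On $[\eta,2\eta]$, the square root of the right side of (3.16) is $O(\sqrt A\,\omega^{-0.42})$. Put
$$m=\int h\cdot\varphi\,d\pi,\qquad B(\eta)=\int h^T\eta R\varphi\,d\pi,\qquad\psi(\eta)=\beta\eta-K(\eta)/\eta.$$
Identity (3.4) reads $\beta m=\psi(\eta)B(\eta)+E(\eta)$, where $E(\eta)$ collects the remaining terms. We have $0<\psi(\eta)\le\beta\eta$ and $\psi(2\eta)\ge2\psi(\eta)$. Comparing the identities at $\eta$ and $2\eta$ gives
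$$\sqrt\beta\,|m|\le2\sqrt\beta\,\eta\,|B(\eta)-B(2\eta)|+\frac{2|E(\eta)|+|E(2\eta)|}{\sqrt\beta}.$$

Estimate the first term by (3.9) and the second by Lemma 3.2. With the Cauchy–Schwarz inequality and (3.16), we obtain
$$M_k\le X\sqrt A\,\omega^{-0.42}\Big(\chi\sqrt K+\frac K{\eta^2\sqrt\beta}\Big)+X\frac{\sqrt K}{\eta\sqrt\beta}+O(n^{-20})A'',$$
where $\mathbb EA''^2=O(1)$. By (3.7),
$$\chi\sqrt K=O(\omega^{3/16+1/6}),\qquad\frac K{\eta^2\sqrt\beta}=O(\omega^{3/8}),\qquad\frac{\sqrt K}{\eta\sqrt\beta}=O(\omega^{-1/16}).$$
Hence $\mathbb EM_k^2=O(\omega^{-0.08})$. Since $n^2/\beta=O(\omega^{17/3})$, the claim follows. □

We now return to $\mathbb P$. Let $\Omega$ be the event that the following hold:

- $\Lambda\le n^3$, and $\Lambda_k\ge1/n$ for all $k$;
- $G$ and all the $G_{t_k}$ are bounded by $n$ on $\mathbb S$;
- the final point $x$ satisfies
$$|G(x)|\le n^{-13},\qquad\sigma_{\min}(G'(x)|_{x^\perp})\ge1/n.\tag{3.17}$$

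**Lemma 3.5.** *With probability $1-O(1/\log n)$ over $G$, we have $\mathbb E[\Lambda\mathbf 1_\Omega\mid G]\ge1/2$.*

*Proof.* Put $v_k=\mathbb E[\ell_k^2\mid\mathcal F_k]$. The sum $\sum_k\delta/(1-t_k)$ is a Riemann sum for $\int d\beta/(1+\beta)$. Lemmas 2.2 and 3.4 therefore give
$$\sum_k(v_k-1)\le\log n+A_0,\qquad A_0\ge0,\quad\mathbb E_{\mathbb Q}A_0=O(1).$$
Under $\mathbb Q$, both $\prod_{i<k}\ell_i/v_i$ and $1/\Lambda_k$ are nonnegative martingales of mean one. So the first condition in $\Omega$ fails with $\mathbb Q$-probability $O(1/\log n)$.

On $\{\Lambda\le n^3\}$, the second condition fails with negligible probability, by (2.2). By Lemma 2.2, under $\mathbb Q$ we have $G(x)\sim N(0,(1-t_{k_*}^2)I)$, and $G'(x)|_{x^\perp}/\sqrt p$ is a standard Gaussian matrix. Markov's inequality and (3.3) then give (3.17) with probability $1-O(n^{-1/2})$. Thus $\mathbb Q(\Omega^c)=O(1/\log n)$.

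Put $z=\mathbb E[\Lambda\mid G]$. By Lemmas 2.2 and 2.4, $\mathbb Ez=1$ and $\operatorname{Var}z=O(1/n)$. The variable $z-\mathbb E[\Lambda\mathbf 1_\Omega\mid G]$ is nonnegative and has mean $\mathbb Q(\Omega^c)$. The inequalities of Chebyshev and Markov finish the proof. □

**Theorem 3.6.** *There is an absolute constant $c$ such that the following holds for every fixed $p\ge2$ and all large $n$. The algorithm uses at most $n^c$ evaluations of its input, and every point it returns is an approximate zero.*

1. *There is a set $\mathcal A\subset\mathcal H$ whose complement has Gaussian measure at most*
$$\min\{C/\log n,\ \exp(-n^{p/2-2c})\},$$
*with the following property. For every $G\in\mathcal A$ and every $\Delta\in\mathcal H$ with $\|\Delta\|_B\le n^{p/4-c}$, the algorithm applied to $G+\Delta$ returns a point with probability at least $1-e^{-n/8}$.*
2. *Suppose that the $\xi_{a\nu}$ are independent, with mean zero, variance one and $\mathbb E|\xi_{a\nu}|^3\le n^{p/2-c}$. (This requires $p\ge2c$.) Then the algorithm applied to $F$ returns a point with probability $1-O(1/\log n)$, taken over $F$ and the algorithm.*

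*Proof.* The first sentence follows from the description of the algorithm and Lemma 2.1.

We record a stability property. Suppose that the values of $F_t$ used in a run are $O(n^2)$, and that each is changed by $O(\varepsilon)$, where $\varepsilon\le1$. Then the merit values change by $O(n^{30}\varepsilon)$. Consequently,
$$\text{each probability in Steps 1 and 2 changes by a factor }e^{O(n^{30}\varepsilon)}.\tag{3.18}$$
Fix $\varepsilon=n^{-100}/L$. A run has $O(n^{60}L)$ such choices.

*Part 1.* Define
$$\mathcal N_x(\Delta)^2=\sum_{j=0}^pn^{-j}|\Delta^{(j)}(x)|^2,\qquad\Theta_k(G)=\sup_{\|\Delta\|_B\le1}\int\mathcal N_x(\Delta)^2\,\mathbb E[w_k(x)\mid G]\,dx.$$
For a scalar form $f$ of degree $d$ and a measure $\mu$ on $\mathbb S$, the Cauchy–Schwarz inequality gives
$$\int f^2d\mu\le\|f\|_B^2\Big(\iint\langle x,x'\rangle^{2d}d\mu\,d\mu\Big)^{1/2}.$$
The entries of $\Delta^{(j)}$ are forms of degree $p-j$, and their squared Bombieri norms sum to $O(\|\Delta\|_B^2)$. Jensen's inequality and Lemma 2.4 therefore give
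$$\mathbb E\Theta_k=O\Big(\sum_jn^{-j}n^{-(p-j)/2}\Big)=O(n^{-p/2}).$$
Let $\mathcal A_0$ be the set of $G$ which satisfy the conclusion of Lemma 3.5 and $\sum_k\Theta_k(G)\le n^{61-p/2}$. Its measure is $1-O(1/\log n)$.

Fix $G\in\mathcal A_0$ and $\Delta$ with $\|\Delta\|_B\le n^{p/4-c+1}$. Let $\Omega'$ be the event that $\mathcal N_y(\Delta)\le\varepsilon$ at every point $y_j$ of the run on $G$. On $\Omega$ we have $\Lambda\le n^4\Lambda_k$ for all $k$. Lemma 2.2 and Markov's inequality give
$$\mathbb E[\Lambda\mathbf 1_{\Omega\setminus\Omega'}\mid G]\le n^4(L+1)\varepsilon^{-2}n^{61-p/2}\|\Delta\|_B^2\le\tfrac14,$$
provided that the absolute constant $c$ is large enough. Since $\Lambda\le n^3$ on $\Omega$, it follows that $\mathbb P(\Omega\cap\Omega'\mid G)\ge1/(4n^3)$.

On $\Omega'$, Taylor's formula gives $|\Delta|=O(\varepsilon)$ at all visited and all proposed points. Keep the bridge, the starting point and the random directions fixed. By (3.18), each sequence of choices in $\Omega\cap\Omega'$ is at least half as likely for the input $G+\Delta$ as for $G$. Its final point satisfies (2.1) for $G+\Delta$, by (3.17), $\sup|G|\le n$ and $\mathcal N_x(\Delta)\le\varepsilon$.

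So one run succeeds with probability at least $1/(8n^3)$. All $n^4$ runs fail with probability at most $e^{-n/8}$.

Let $\mathcal A$ be the set of systems within distance $\frac12n^{p/4-c+1}$ of $\mathcal A_0$. What we have proved applies to every $G+\Delta$ in the statement. Since $\mathcal A_0$ has measure at least $1/2$, Gaussian isoperimetry bounds the measure of the complement of $\mathcal A$ by $\exp(-n^{p/2-2c+2}/8)$.

*Part 2.* Put $\kappa=n^{-1/2}\log n$, and call $x$ *flat* if $\max_i|x_i|\le\kappa$.

We first bound $F$ at flat points. Let $\mathbf F_a$ be the symmetric $p$-linear form of $F_a$. Its maximum over $p$-tuples from the cube $[-\kappa,\kappa]^{n+1}$ is attained at one of $2^{p(n+1)}$ tuples of vertices. Each value is a combination of the $\xi_{a\nu}$ with coefficients $O(\kappa^p)$. Symmetrization and Hoeffding's inequality bound the expected maximum of $|\mathbf F_a|$ by $O(\sqrt n\log^pn)$.

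Thus, with probability $1-O(n^{-1/3})$, the sum of these maxima over $a$ is at most $n^2$. On this event,
$$|F(x)|\le n^2\quad\text{and}\quad|F^{(j)}(x)|=O(n^{j+2})\quad\text{at every flat }x\in\mathbb S.\tag{3.19}$$

For the proof only, consider the following noisy procedure. It performs all $n^4$ runs, and aborts if it would evaluate at a point which is not flat. It adds independent $N(0,\sigma^2)$ noise, with $\sigma=\varepsilon/n$, to every coordinate of every value of $F$ that it reads. At the final points it also reads $F'$ with the same noise. It *accepts* if at some final point the noisy value has norm at most $2n^{-13}$ and the noisy restricted Jacobian has least singular value at least $1/(2n)$.

On the event (3.19), we use (2.2) for the bridges and then (3.18). The noisy and the exact runs can be coupled so that they agree until an abort, except with probability $O(1/n)$. This has two consequences.

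- Up to an event of probability $O(n^{-1/3})$, acceptance implies that some exact run satisfies (2.1).
- For Gaussian coefficients, the procedure accepts with probability $1-O(1/\log n)$. Indeed, by Lemma 3.5, some exact run satisfies (3.17) with this probability. By rotation invariance, each evaluated point is uniform on $\mathbb S$, so the probability of an abort is smaller than any power of $1/n$.

Let $\Phi(\xi)$ be the acceptance probability, as a function of the coefficients. Changing one coefficient by $u$ changes each number read by $O(|u|\kappa^{p-1})$. The likelihood ratio of the whole transcript is therefore $\exp(uY-u^2V/2)$. Here $Y$ is a martingale with conditionally Gaussian increments and total conditional variance
$$V\le V_*=O(n^{c_5}\kappa^{2p-2}),$$
with $c_5$ absolute. Differentiating three times at $u=0$, at any base point, gives
$$|\partial^3\Phi/\partial\xi_{a\nu}^3|\le\mathbb E|Y^3-3YV|=O(V_*^{3/2}).$$

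Replace the $O(n^{p+1})$ coefficients one at a time by standard Gaussians. The first two moments agree, so Taylor's formula bounds the total change in $\mathbb E\Phi$ by
$$O\big(n^{p+1}\cdot n^{p/2-c}\cdot n^{3c_5/2}\kappa^{3p-3}\big)=O\big(n^{5/2+3c_5/2-c}\log^{3p}n\big).$$
This is $O(1/n)$ when $c$ is large enough. Hence the procedure accepts $F$ with probability $1-O(1/\log n)$, and Part 2 follows. □

**Remark 3.7.** For even $p$, the exponents in Part 1 are optimal up to an additive constant. The system $\Delta=(C\sqrt n\,|x|^p,0,\dots,0)$ has norm $O(n^{p/4+1/2})$. By (2.2), if $C$ is large then $G+\Delta$ has no real zero with probability tending to one. The Cameron–Martin inequality for symmetric sets shows that $G$ itself has no real zero with probability at least $\exp(-O(n^{p/2+1}))$. Thus, for fixed even $p>4c$, the probability that (1.1) is infeasible for $G$ is $\exp(-n^{p/2+O(1)})$, where the $O(1)$ term is bounded by an absolute constant.

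**Remark 3.8.** Part 2 includes random signs $\xi_{a\nu}=\pm1$. It also includes variables which equal $\pm q^{-1/2}$ with total probability $q=n^{2c-p}$ and vanish otherwise. Each equation then has $O(n^{2c})$ terms on average, and the exponent in the running time does not depend on the degree.

We have not computed $c$. The theorem does not cover unequal degrees or non-Gaussian coefficients in small degree, and it makes no claim about an objective function.
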